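\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bt}{\mathcal{B}^{t}_{\infty,\infty}(\R)}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title[Wavelet estimators of divergence measures]{Asymptotic Normality of Wavelet Estimators of Divergence Measures Using Second Moments Only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the almost sure bounds and of the asymptotic normality stated by Ba, Lo and Ba for wavelet plug-in estimators of $\phi$-divergences. For normality, the only probabilistic tools are the variance of a sample mean, Markov's inequality and the classical central limit theorem. The two sample sizes are unrelated. At the resolution $2^{j_n}\asymp n^{1/4}$, normality was announced for Besov smoothness $t>1/2$. We prove it for $t>1$, show that it is false for $1/2<t\le1$, and give a necessary and sufficient condition for it. A finer resolution restores the whole range $t>1/2$. The R\'enyi, Tsallis and Kullback--Leibler measures are covered.
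\end{abstract}

\maketitle

\section{Introduction}

\subsection{General Introduction}

Many measures of the discrepancy between two probability density functions (\textit{pdf}'s) $f$ and $g$ on $\R$ are built from an integral
\begin{equation}\label{J}
J(f,g)=\int_D\phi(f(x),g(x))\,dx .
\end{equation}
The usual examples are:
\begin{enumerate}
\item the $L_2^2$ measure, with $\phi(u,v)=(u-v)^2$;
\item the R\'enyi and Tsallis families, which are functions of \eqref{J} with $\phi(u,v)=u^\alpha v^{1-\alpha}$;
\item the Kullback--Leibler measure, with $\phi(u,v)=u\log(u/v)$.
\end{enumerate}
Since $\phi$ may be singular on the axes, the following is assumed throughout.

\medskip\noindent\textbf{Boundedness Assumption (BD).} The \textit{pdf}'s $f,g$ are uniformly continuous on $\R$ and bounded by a constant $M$. The set $D$ is compact, and $0<\kappa_1\le f,g\le\kappa_2$ on $D$.

\subsection{Statistical Estimation}

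Let $X,X_1,X_2,\dots$ and $Y,Y_1,Y_2,\dots$ be two independent i.i.d.\ sequences with \textit{pdf}'s $f$ and $g$. Given density estimators $f_n$ and $g_m$, one estimates $J(f,g)$ by $J(f_n,g)$ or $J(f,g_m)$ when one \textit{pdf} is known, and by $J(f_n,g_m)$ otherwise.

Ba, Lo and Ba \cite{BLB}, continuing \cite{BL}, take linear wavelet estimators at resolution $2^{j_n}\sim n^{1/4}$. Their main results are almost sure bounds (their Theorem 2) and asymptotic normality (their Theorem 3), stated for smoothness $t>1/2$. Their proof checks the Lindeberg--Feller conditions for the linear term. It bounds the remainder by the uniform rates of Gin\'e and Nickl \cite{GN}, which rest on entropy bounds and Talagrand's inequality. The linear term could also be treated by the uniform central limit theorems of \cite{GN}, which again use empirical process theory. Kandasamy et al.\ \cite{K} prove two-sample normality for a different estimator, with bias correction and sample splitting, when $n$ and $m$ are comparable.

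\emph{Theorem 3 of \cite{BLB} is not true in the whole of its printed range.} Its proof evaluates $\sqrt n\,2^{-j_nt}$ as $n^{(1-2t)/8}$. The correct order is $n^{(2-t)/4}$, so that argument reaches only $t>2$. We prove the theorem for $t>1$, and give a counterexample for each $t\in(1/2,1]$. Its two-sample part also needs both asymptotic variances to be positive, which is tacit in \cite{BLB}. The almost sure bounds hold as printed.

Our proof expands $J$ at the expectations $(\E f_n,\E g_m)$ instead of $(f,g)$. The random part then requires no rate of approximation, and the single variance bound \eqref{var} controls all of it. Applied to one function, this bound replaces the linear term by an ordinary sample mean. Summed over the basis functions that meet $D$, it removes the remainder and keeps the estimators away from the singularities of $\phi$. The proof of normality thus needs no triangular array, entropy bound or exponential inequality. What is left is a deterministic bias, and the theorem holds exactly when this bias is negligible.

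The individual devices are known. Expansions with a squared $L_2$ remainder belong to the von Mises calculus; see \cite{K}. Bounding a supremum by a sum of squared coefficients is standard for series estimators \cite{Newey}. That the bias of a linear functional of a projection estimator is a product of two approximation errors is exploited in \cite{NHR,BR,GN}, and undersmoothing of plug-in estimators is studied in \cite{GM}. Gin\'e and Nickl themselves point out that Bernstein's inequality suffices for uniform rates on a compact set, and we follow this remark for the almost sure bounds. Counterexamples of the same kind as ours occur in a Bayesian setting in \cite{CR}. Our contribution is the short combined argument and the corrected range of the theorem.

The next subsection fixes the notation. Section \ref{sec2} states the results and Section \ref{sec3} specializes them. The proofs are in Section \ref{sec4} and the counterexamples in Section \ref{annexe}.

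\subsection{Wavelets estimation of \textit{pdf}'s}

The first assumption is that of \cite{BLB}.

\begin{assumption}\label{A1}
The father and mother wavelets $\varphi,\psi$ of an orthonormal wavelet basis are bounded and compactly supported. For some integer $T\ge0$, either $\varphi$ has $T$ weak derivatives in some $L_p(\R)$, or $\int x^i\psi(x)\,dx=0$ for $0\le i\le T$.
\end{assumption}

\begin{assumption}\label{A2}
The levels $j_n\ge0$ satisfy $j_n\to\infty$ and $2^{j_n}=o(\sqrt n)$.
\end{assumption}

We allow real levels, so as to cover both the condition $n^{-1/4}2^{j_n}\to1$ of \cite{BLB} and integer levels with $2^{j_n}\asymp n^{1/4}$. Norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\R$. Constants $C,c>0$ do not depend on $n,m,j$. Put
\[
\varphi_{j,k}=2^{j/2}\varphi(2^j\cdot-k),\qquad
K_j(x,y)=\sum_{k\in\mathbb Z}\varphi_{j,k}(x)\varphi_{j,k}(y).
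\]
The operator $K_ju=\int K_j(\cdot,y)u(y)\,dy$ is the orthogonal projection of $L_2(\R)$ onto the closed span of the orthonormal family $(\varphi_{j,k})_k$.

We use two textbook facts \cite[Chapters 8 and 9]{HKPT}: the identity $\int K_j(x,y)\,dy=1$, and the approximation bound
\begin{equation}\label{jackson}
\|K_ju-u\|_\infty\le C2^{-jt}\|u\|_{\Bt}\qquad(0<t<T+1).
\end{equation}
Both pass from integer to real $j$ by a dilation of ratio between $1$ and $2$. Here the Besov space $\Bt$ is the H\"older--Zygmund space of order $t$. Its elements are bounded and $s$-H\"older for every $0<s<\min(t,1)$.

Because $\varphi$ is bounded with compact support, $\sum_k|\varphi_{j,k}|\le C2^{j/2}$, and $|K_j(x,y)|\le C2^j1_{\{|x-y|\le L2^{-j}\}}$ for some $L$. Minkowski's inequality, applied to $K_ju(x)-u(x)=\int K_j(x,y)(u(y)-u(x))\,dy$, therefore gives
\begin{equation}\label{modulus}
\|K_ju-u\|_p\le C\sup_{|z|\le L2^{-j}}\|u(\cdot+z)-u\|_p\qquad(1\le p\le\infty).
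\end{equation}
This tends to $0$ as $j\to\infty$ if $p<\infty$ and $u\in L_p(\R)$, or if $p=\infty$ and $u$ is uniformly continuous.

Write $Pu=\E u(X)$ and $P_nu=n^{-1}\sum_{i\le n}u(X_i)$. The wavelet estimator of $f$, its mean, its fluctuation and its uniform error are
\[
f_n=\frac1n\sum_{i=1}^nK_{j_n}(\cdot,X_i),\quad \bar f_n=K_{j_n}f,\quad U_n=f_n-\bar f_n,\quad a_n=\sup_D|f_n-f|.
\]
The corresponding objects for the second sample are $Q,Q_m,g_m,\bar g_m,V_m,b_m$.

A known \textit{pdf} is treated as a sample of infinite size. Thus $f_\infty=\bar f_\infty=f$, $P_\infty=P$, likewise for $g$, and $1/\infty=0$. In a limit $n,m\to\infty$, one index may be equal to $\infty$. The one-sample and two-sample problems are then handled together.

\section{Results}\label{sec2}

\subsection{Main Results}

Assumptions \ref{A1}, \ref{A2} and (BD) are in force from now on. We start with the tool that describes the fluctuation $U_n$. The same statement holds for $V_m$.

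\begin{theorem}\label{T1}
\textup{(a)} Both $\sqrt n\int_DU_n^2$ and $\sup_D|U_n|$ tend to $0$ in probability.

\noindent\textup{(b)} For all $u,h\in L_2(\R)$,
\[
n\,\E\bigl(\langle U_n,u\rangle-(P_n-P)h\bigr)^2\le M\bigl(\|u-h\|_2+\|K_{j_n}h-h\|_2\bigr)^2 .
\]
\end{theorem}

Let $\phi$ be of class $C^2$ on $(0,\infty)^2$, with first partial derivatives $\phi_1,\phi_2$. For $i=1,2$, let $h_i=\phi_i(f,g)$ on $D$ and $h_i=0$ elsewhere. Set
\[
A_i=\|h_i\|_1,\qquad \sigma_1^2=\Var h_1(X),\qquad\sigma_2^2=\Var h_2(Y),
\]
and define the deterministic bias
\[
B_{n,m}=J(\bar f_n,\bar g_m)-J(f,g).
\]
If $J(f_n,g_m)$ is undefined, it is given an arbitrary value. We shall see that almost surely this does not occur for large $n,m$.

The next condition serves only to estimate $B_{n,m}$.

\medskip\noindent\textbf{C-$h$.} Either $h_1,h_2\in\Bt$, or $D$ is a finite union of intervals.

\medskip
The first alternative is the condition of \cite{BLB}, where integrals against $h_i$ over $D$ are identified with integrals over $\R$. The second lets $h_i$ jump at the boundary of $D$, as it does in the usual examples. The other conditions of \cite{BLB} need not be imposed.

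\bigskip\noindent\textbf{I - Statements of the main results.}

\begin{theorem}[Almost sure bounds]\label{T2}
Almost surely, $a_n\to0$, $b_m\to0$ and, with $0/0=0$,
\begin{gather*}
\limsup_{n\to\infty}\frac{|J(f_n,g)-J(f,g)|}{a_n}\le A_1,\qquad
\limsup_{m\to\infty}\frac{|J(f,g_m)-J(f,g)|}{b_m}\le A_2,\\
\limsup_{n,m\to\infty}\frac{|J(f_n,g_m)-J(f,g)|}{\max(a_n,b_m)}\le A_1+A_2 .
\end{gather*}
If $f,g\in\Bt$ with $0<t<T+1$, then $a_n$ and $b_n$ are almost surely $O\bigl(\sqrt{2^{j_n}(\log n)/n}+2^{-j_nt}\bigr)$.
\end{theorem}

The three inequalities hold a fortiori if the suprema in the denominators are taken over $\R$.

\begin{theorem}[Asymptotic normality]\label{T3}
Consider the following limits as $n,m\to\infty$, the last one for $\sigma_1\sigma_2>0$ and with no relation between $n$ and $m$:
\begin{align}
\sqrt n\,\bigl(J(f_n,g)-J(f,g)\bigr)&\rightsquigarrow\N(0,\sigma_1^2),\label{N1}\\
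\sqrt m\,\bigl(J(f,g_m)-J(f,g)\bigr)&\rightsquigarrow\N(0,\sigma_2^2),\label{N2}\\
\Bigl(\frac{nm}{m\sigma_1^2+n\sigma_2^2}\Bigr)^{1/2}\bigl(J(f_n,g_m)-J(f,g)\bigr)&\rightsquigarrow\N(0,1).\label{N3}
\end{align}
\textup{(a)} They always hold after $B_{n,\infty}$, $B_{\infty,m}$, $B_{n,m}$ respectively is subtracted from the estimator. Each holds as written if and only if its bias, multiplied by its normalizing factor, tends to $0$.

\smallskip\noindent\textup{(b)} Let $f,g\in\Bt$ with $t<T+1$. All three hold as written in each of these cases:
\begin{enumerate}
\item[(i)] $2^{j_n}\asymp n^{1/4}$, $t>1$, and C-$h$ holds;
\item[(ii)] $2^{j_n}\asymp\sqrt n/\log n$, $t>1/2$, and C-$h$ holds;
\item[(iii)] $2^{j_n}\asymp n^{1/4}$ and $t\ge2$.
\end{enumerate}
\end{theorem}

Part (a) applies in the whole setting of \cite{BLB}, including $1/2<t\le1$, and says exactly when the announced limits are true. Section \ref{annexe} shows that neither $t>1$ in (i) nor $\sigma_1\sigma_2>0$ in \eqref{N3} can be dropped.

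\bigskip\noindent\textbf{II - Direct extensions.}

\medskip\noindent\emph{Symmetrized measures.} The functional $(J(f,g)+J(g,f))/2$ is \eqref{J} for the integrand $(\phi(u,v)+\phi(v,u))/2$. Let $h_3=\phi_1(g,f)$ and $h_4=\phi_2(g,f)$ on $D$, extended by zero. Theorems \ref{T2} and \ref{T3} apply with $(h_1+h_4)/2$ and $(h_2+h_3)/2$ in place of $h_1$ and $h_2$. The resulting factor $1/4$ in the variances is missing from \cite[Theorem 5]{BLB}.

\medskip\noindent\emph{Paired data.} The expansion \eqref{expansion} below does not use independence between the two samples. For i.i.d.\ pairs $(X_i,Y_i)$ it gives
\[
\sqrt n\bigl(J(f_n,g_n)-J(f,g)-B_{n,n}\bigr)\rightsquigarrow\N\bigl(0,\Var(h_1(X)+h_2(Y))\bigr),
\]
and $B_{n,n}$ may be omitted in cases (i)--(iii).

\section{Particular cases}\label{sec3}

Let $D$ be a finite union of intervals of positive length, so that C-$h$ holds. The functions $h_i$ below are given on $D$ and vanish elsewhere.

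\medskip\noindent\textbf{A - R\'enyi and Tsallis families.}
For $\alpha>0$, $\alpha\ne1$, let $\mathcal I=\int_Df^\alpha g^{1-\alpha}$. The Tsallis measure is $(\mathcal I-1)/(\alpha-1)$ and the R\'enyi measure is $(\log\mathcal I)/(\alpha-1)$.

\begin{corollary}
Theorems \ref{T2} and \ref{T3}\textup{(b)} hold for the Tsallis measure with
\[
h_1=\frac{\alpha}{\alpha-1}(f/g)^{\alpha-1},\qquad h_2=-(f/g)^\alpha,
\]
and for the R\'enyi measure with these two functions divided by $\mathcal I$.
\end{corollary}

Indeed, take $\phi(u,v)=u^\alpha v^{1-\alpha}/(\alpha-1)$, and use $\log y-\log\mathcal I=(1+o(1))(y-\mathcal I)/\mathcal I$ as $y\to\mathcal I$.

\medskip\noindent\textbf{B - Kullback--Leibler measure.} Here we take $\phi(u,v)=u\log(u/v)$.

\begin{corollary}
Theorems \ref{T2} and \ref{T3} hold for $\int_Df\log(f/g)$ with $h_1=1+\log(f/g)$ and $h_2=-f/g$.
\end{corollary}

\section{Proofs}\label{sec4}

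We write $j$ for $j_n$. The second derivatives of $\phi$ are bounded on the square $R=[\kappa_1/2,2\kappa_2]^2$. So, if the pairs of functions $(u,v)$ and $(u+\delta,v+\rho)$ map $D$ into $R$, Taylor's formula gives
\begin{equation}\label{taylor}
\Bigl|J(u+\delta,v+\rho)-J(u,v)-\int_D\bigl(\phi_1(u,v)\delta+\phi_2(u,v)\rho\bigr)\Bigr|\le C\int_D(\delta^2+\rho^2).
\end{equation}
By \eqref{modulus}, $\bar f_n\to f$ and $\bar g_m\to g$ uniformly.

\bigskip\noindent\textbf{A - Proof of Theorem \ref{T1}.}
For every $u\in L_2(\R)$,
\begin{equation}\label{var}
n\,\E\bigl((P_n-P)u\bigr)^2=\Var u(X)\le M\|u\|_2^2 .
\end{equation}
By definition, $U_n=\sum_kZ_k\varphi_{j,k}$ with $Z_k=(P_n-P)\varphi_{j,k}$. Let $\Lambda$ be the set of $k$ for which the support of $\varphi_{j,k}$ meets $D$. It has at most $C2^j$ elements. By \eqref{var}, the sum $S=\sum_{k\in\Lambda}Z_k^2$ satisfies $\E S\le C2^j/n$. Orthonormality and the bound $\sum_k|\varphi_{j,k}|\le C2^{j/2}$ give
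\begin{equation}\label{sup}
\int_DU_n^2\le S,\qquad \sup_DU_n^2\le C2^j\max_{k\in\Lambda}Z_k^2\le C2^jS .
\end{equation}
Since $2^j=o(\sqrt n)$, both $\sqrt n\,\E S$ and $2^j\E S$ tend to $0$. Markov's inequality proves (a).

The kernel $K_j$ is symmetric, so $\langle U_n,u\rangle=(P_n-P)K_ju$. For (b), apply \eqref{var} to $K_ju-h=K_j(u-h)+(K_jh-h)$, and recall that $K_j$ is a contraction of $L_2(\R)$. \hfill$\blacksquare$

\bigskip\noindent\textbf{B - Proof of Theorem \ref{T2}.}
Let $Z$ be the mean of $n$ i.i.d.\ centered variables that are bounded in absolute value by $b$ and have variance at most $M$. Bernstein's inequality \cite[Chapter 2]{BLM} states that
\[
\mathbb P(|Z|>x)\le2\exp\Bigl(-\frac{nx^2}{2M+2bx/3}\Bigr),\qquad x>0 .
\]
Apply it to $Z_k$ with $b=C2^{j/2}$ and $x^2=6M(\log n)/n$. Since $bx\to0$, the bound is at most $2n^{-2}$ for large $n$. As $|\Lambda|\le C\sqrt n$, the Borel--Cantelli lemma and \eqref{sup} show that almost surely
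\[
a_n\le C\sqrt{2^j(\log n)/n}+\|\bar f_n-f\|_\infty\quad\text{for large }n .
\]
Hence $a_n\to0$, and \eqref{jackson} gives the stated rate. The same holds for $b_m$. Almost surely, for large $n,m$, we may therefore use \eqref{taylor} at $(f,g)$:
\[
|J(f_n,g_m)-J(f,g)|\le(A_1+Ca_n)a_n+(A_2+Cb_m)b_m .
\]
The three inequalities follow, the first two on taking $m=\infty$ or $n=\infty$. \hfill$\blacksquare$

\bigskip\noindent\textbf{C - Proof of Theorem \ref{T3}.} This proof does not use Theorem \ref{T2}.

\medskip\noindent(a) For large $n,m$, let $\bar h_i=\phi_i(\bar f_n,\bar g_m)$ on $D$ and $\bar h_i=0$ elsewhere. These functions are deterministic. They converge to $h_i$ uniformly on $D$, hence in $L_2(\R)$.

By Theorem \ref{T1}(a), $(f_n,g_m)$ maps $D$ into $R$ with probability tending to one. Inequality \eqref{taylor} at $(\bar f_n,\bar g_m)$, with its remainder bounded by Theorem \ref{T1}(a), then gives
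\[
J(f_n,g_m)-J(\bar f_n,\bar g_m)=\langle U_n,\bar h_1\rangle+\langle V_m,\bar h_2\rangle+o_{\mathbb P}(n^{-1/2}+m^{-1/2}).
\]
The right side in Theorem \ref{T1}(b) tends to $0$ for $u=\bar h_i$ and $h=h_i$. Therefore
\begin{equation}\label{expansion}
\begin{split}
J(f_n,g_m)-J(f,g)-B_{n,m}={}&(P_n-P)h_1+(Q_m-Q)h_2\\
&+o_{\mathbb P}(n^{-1/2}+m^{-1/2}).
\end{split}
\end{equation}
For $m=\infty$ or $n=\infty$, the classical central limit theorem gives the centered forms of \eqref{N1} and \eqref{N2}.

If $\sigma_1\sigma_2>0$, divide \eqref{expansion} by $(\sigma_1^2/n+\sigma_2^2/m)^{1/2}$. The right side becomes $\lambda\xi_n+\mu\eta_m+o_{\mathbb P}(1)$, where $\xi_n,\eta_m$ are independent and converge in law to $\N(0,1)$, and the deterministic weights satisfy $\lambda^2+\mu^2=1$. Every sequence of pairs with $n,m\to\infty$ has a subsequence along which $(\lambda,\mu)$ converges, and along it the limit law is $\N(0,1)$. This proves the centered form of \eqref{N3}.

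Finally, a sequence that converges in law keeps the same limit after deterministic shifts if and only if the shifts tend to $0$. Indeed, tightness forces the shifts to be bounded, and no probability law is invariant under a nonzero translation.

\medskip\noindent(b) Inequality \eqref{taylor} at $(f,g)$ gives $|B_{n,m}|\le\beta_n+\beta'_m$, where
\[
\beta_n=|\langle K_jf-f,h_1\rangle|+C\|K_jf-f\|_\infty^2,\qquad\beta_\infty=0,
\]
and $\beta'_m$ is the same quantity for $g$ and $h_2$. By (a) and symmetry, it suffices to show that $\sqrt n\,\beta_n\to0$. The bounded density $f$ lies in $L_2(\R)$, and $K_jf-f$ is orthogonal to $K_jh_1$. We may thus replace $h_1$ by $h_1-K_jh_1$ in $\beta_n$, and \eqref{jackson} yields
\begin{equation}\label{bias}
\beta_n\le C2^{-jt}\bigl(\|h_1-K_jh_1\|_1+2^{-jt}\bigr).
\end{equation}
The factor in parentheses tends to $0$ by \eqref{modulus}. This settles (iii), where $\sqrt n\,2^{-jt}$ is bounded.

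Now assume C-$h$ and let $0<s<\min(t,1)$. Then $h_1$ is $s$-H\"older on each of finitely many bounded intervals and vanishes outside them. In the first alternative this holds because $h_1\in\Bt$ has compact support. In the second it holds because $f,g$ are $s$-H\"older and $\phi_1$ is Lipschitz on $R$. Hence $\|h_1(\cdot+z)-h_1\|_1\le C|z|^s$ for $|z|\le1$. By \eqref{modulus} and \eqref{bias},
\[
\sqrt n\,\beta_n\le C\sqrt n\,2^{-j(t+s)} .
\]
This tends to $0$ in case (i) if $s<1$ is chosen with $t+s>2$, and in case (ii) with $s=1/2$. \hfill$\blacksquare$

\section{Annexe}\label{annexe}

We show that both restrictions added to \cite[Theorem 3]{BLB} are needed. Take a Daubechies wavelet of class $C^2$, with $T\ge2$ as large as desired \cite{Dau}. Take integer levels with $2^{j_n}\asymp n^{1/4}$. For the real levels $j_n=\frac14\log_2n$, the same arguments apply along the powers of $16$.

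Let $D=[0,1]$, and let $p$ be a smooth compactly supported \textit{pdf} equal to $1/4$ on $[-1,2]$. For large $j$ we have $K_jp=p$ on $D$.

\medskip\noindent\textbf{A - Failure for $1/2<t\le1$.}
Let $I_l$ be the set of $k$ for which $\psi_{l,k}=2^{l/2}\psi(2^l\cdot-k)$ is supported in $D$, so that $|I_l|\sim2^l$. Define
\[
w=\varepsilon\sum_{l\ge0}w_l,\qquad w_l=2^{-l(t+1/2)}\sum_{k\in I_l}\psi_{l,k}.
\]
Since $\|w_l\|_\infty\le C2^{-lt}$ and $\|w_l''\|_\infty\le C2^{l(2-t)}$, the function $w$ is bounded and continuous, and
\[
|w(x+z)-2w(x)+w(x-z)|\le C\sum_{l\ge0}2^{-lt}\min(1,4^lz^2)\le C|z|^t .
\]
For $0<t<2$ this characterizes membership in $\Bt$. Moreover $w$ vanishes outside $D$ and $\int w=0$. Fix $\varepsilon>0$ so that $|w|\le1/8$, and take
\[
f=p+w,\qquad g=p,\qquad\phi(u,v)=(u-v)^2 .
\]
The \textit{pdf}'s $f,g$ lie in $\Bt$ and satisfy (BD). The functions $h_1=h_4=2w$ and $h_2=h_3=-2w$ are integrable and lie in $\Bt$, and $\sigma_1\sigma_2>0$. The second derivatives of $\phi$ are constant, and $\varphi$ has bounded variation. So all the hypotheses of \cite[Theorem 3]{BLB} are met.

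Yet for large $n$, by Pythagoras' theorem,
\begin{align*}
B_{n,\infty}=B_{n,n}&=\int_D(K_jw)^2-\|w\|_2^2\le-\|w-K_jw\|_2^2\\
&=-\varepsilon^2\sum_{l\ge j}|I_l|\,2^{-l(2t+1)}\le-c\,2^{-2jt}.
\end{align*}
Thus $\sqrt n\,B_{n,\infty}\le-c\,n^{(1-t)/2}$, which stays away from $0$. By Theorem \ref{T3}(a), \eqref{N1} and \eqref{N3} fail. Exchanging $f$ and $g$ refutes \eqref{N2}. For $t<1$, the left side of \eqref{N1} even tends to $-\infty$ in probability.

\medskip\noindent\textbf{B - Failure of \eqref{N3} when one variance vanishes.}
If $\sigma_1=0<\sigma_2$, expansion \eqref{expansion} still yields \eqref{N3} in cases (i)--(iii), provided $m=O(n)$. Some restriction on $m$ is necessary. Let $w\ne0$ now be smooth and supported in $D$, with $\int w=0$ and $|w|\le1/8$. Take
\[
f=p,\qquad g=p+w,\qquad\phi(u,v)=(u-\tfrac14)^2+(v-\tfrac14)^2 .
\]
Then $h_1=0$ and $h_2=2w$. For large $n$,
\[
J(f_n,g_m)-J(f,g_m)=\int_DU_n^2\ge\langle U_n,1_D\rangle^2 ,
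\]
and $\sqrt n\,\langle U_n,1_D\rangle\rightsquigarrow\N(0,3/16)$ by Theorem \ref{T1}(b). On the other hand, $\sqrt m\,(J(f,g_m)-J(f,g))$ is tight by Theorem \ref{T3}(b). For $m=n^3$, the left side of \eqref{N3} therefore tends to $+\infty$ in probability.

\end{document}
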